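\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\hM}{\widehat{\mathcal{M}}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\Tol}{\mathcal{S}}
\newcommand{\Words}{\Sigma^\ast}
\newcommand{\SymbT}{\Sigma_{\$}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\vd}{\mathit{vd}}
\newcommand{\Suf}{\mathit{Suf}}
\newcommand{\row}{\mathit{row}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\MQ}{\mathbf{MQ}}
\newcommand{\Vote}{\mathsf{Vote}}
\newcommand{\qedexample}{\hfill$\blacksquare$}

\title{A Cancellation Theorem for Tolerances on Language Models}
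\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks when a language model agrees with a probabilistic deterministic finite automaton (PDFA) up to a similarity between next-symbol distributions. The answer is a cancellation property, which requires that strings can be shortened between cut points chosen by an adversary while keeping control of their predictions. This property characterizes regularity for every similarity. It characterizes recognizability for every similarity of finite Helly number, such as those given by variation distance and word error rate. Nothing is assumed about the model, and the threshold is preserved exactly. The underlying theorem contains both the block cancellation theorem of Ehrenfeucht, Parikh and Rozenberg and the regular separability of well-structured transition systems.

For variation distance, the proof gives a learner that uses only membership queries and, given $k$, has at most twice the error of the best $k$-state PDFA. The factor two is optimal for deterministic learners of this kind. Over a fixed alphabet, the learner uses doubly exponentially many queries and up to triply exponentially many states in $k$. Finally, the natural Myhill--Nerode criterion is shown to fail: there is a model that has a two-sided tolerance of finite index at every positive threshold, and yet is at variation distance at least $1/4$ from every PDFA.
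\end{abstract}

\section{Introduction}\label{sec:intro}

Finite automata are often extracted from neural language models with variants of Angluin's $\mathrm{L}^\ast$ algorithm~\cite{angluin}. The network is queried for next-symbol distributions, and the aim is a probabilistic deterministic finite automaton (PDFA) whose prediction resembles that of the network after every string. Two meanings of resemblance are in use. Weiss, Goldberg and Yahav~\cite{weiss} put a threshold on the variation distance, which gives a relation that is not transitive. Mayr et al.~\cite{mayr} compare distributions through an equivalence, such as a quantization.

Carrasco, Mayr and Yovine~\cite{cmy} placed both approaches in one algebraic setting. For an equivalence, the Myhill--Nerode theorem survives: a suitable PDFA exists exactly when the induced congruence on strings has finite index. For a similarity $\Tol$, the induced relation is only a tolerance. They define $\Tol$-regular and $\Tol$-recognizable models, prove that the first notion can be strictly stronger, and observe that no quotient is available as the target of a learner. Both definitions postulate a finite automaton. What is missing is a property of the model from which an automaton can be produced. Sufficient conditions are known for particular models, notably for several classes of probabilistic automata~\cite{rabin,paz,csv}. We know of no earlier criterion for arbitrary language models.

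This paper obtains one from another classical characterization of regular languages. Ehrenfeucht, Parikh and Rozenberg~\cite{epr} proved that a language is regular if and only if, for some $k$, among any $k+1$ cut points of any string there are two between which one can delete without changing membership. Related regularity conditions are treated in~\cite{dlv}, and a version imposed only on the members of a language is studied in~\cite{cfst}. The proof in~\cite{epr} uses Ramsey's theorem to show that residuals which agree on short strings are equal. With a similarity, that argument only shows that certain residuals are close, and closeness does not define transitions. We keep the use of Ramsey's theorem, but apply it to extrapolate the model from short strings, through a recurrence in which errors do not accumulate.

The paper makes three contributions. The first and main one is an exact characterization, by a cancellation property, of $\Tol$-regularity for every similarity and of $\Tol$-recognizability for every similarity of finite Helly number. The deletions may depend on the entire string, and no uniform bound on the number of cut points is required. The result is strong enough to give a short proof that disjoint languages of well-structured transition systems are separated by a regular language~\cite{clmmks,km}.

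The second is a canonical sequence of PDFA, computed from membership queries, which can take the place of the missing quotient in the case of variation distance. It converges uniformly to the model whenever any sequence of PDFA does. The construction is expensive, and we show that the heights of its towers of exponentials are unavoidable under the cancellation hypothesis.

The third is a proof that finite index does not suffice for tolerances. This holds even for tolerances that are compatible with concatenation on both sides and exist at every positive threshold.

Section~\ref{sec:models} fixes the setting. Section~\ref{sec:pruning} introduces the cancellation property and builds a finite congruence from it. Section~\ref{sec:char} derives the characterizations and their consequences. Section~\ref{sec:learning} presents the learner and the lower bounds. Section~\ref{sec:index} deals with tolerances of finite index, and Section~\ref{sec:conclusions} concludes.

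\section{Language models and similarities}\label{sec:models}

We follow the terminology of~\cite{cmy}. Let $\Sigma$ be a finite nonempty alphabet, $\lambda$ the empty string, $\SymbT=\Sigma\cup\{\$\}$ the alphabet extended with a terminal symbol, and $d=\#\SymbT$. Let $\Delta$ be the set of probability distributions over $\SymbT$. A \emph{language model} is any function $\M:\Words\to\Delta$. A PDFA $A=(Q,q_{\mathrm{in}},\pi,\tau)$ has a finite set of states, an initial state, labels $\pi:Q\to\Delta$ and transitions $\tau:Q\times\Sigma\to Q$. All states are assumed reachable. It defines the model $\M_A(u)=\pi(\tau^\ast(u))$, where $\tau^\ast(u)$ is the state reached by $u$.

A \emph{similarity} $\Tol$ is a reflexive and symmetric relation $\approx_\Tol$ on $\Delta$. The main example is $(\vd,t)$, which relates $\delta$ and $\delta'$ when
\[
\vd(\delta,\delta')=\max_{\sigma\in\SymbT}|\delta(\sigma)-\delta'(\sigma)|\le t .
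\]
We write $\|\M-\M'\|=\sup_u\vd(\M(u),\M'(u))$. For $x\in[0,1]$, let $\delta^x$ give probability $1/4+x/2$ to $\$$ and share the rest equally among the symbols of $\Sigma$. Then
\begin{equation}\label{eq:deltax}
\vd(\delta^x,\delta^y)=|x-y|/2 .
\end{equation}

\subsection{Regularity and recognizability}

A \emph{congruence} is an equivalence $\equiv$ on $\Words$ such that $u\equiv v$ implies $u\sigma\equiv v\sigma$ for all $\sigma\in\Sigma$. It is \emph{finite} if it has finitely many classes.

\begin{Definition}[\cite{cmy}]\label{def:regular}
A model $\M$ is \emph{$\Tol$-regular} if there is a finite congruence such that $u\equiv v$ implies $\M(u)\approx_\Tol\M(v)$. It is \emph{$\Tol$-recognizable} if there is a PDFA $A$ with $\M(u)\approx_\Tol\M_A(u)$ for all $u$.
\end{Definition}

In~\cite{cmy}, regularity asks that $u\equiv v$ imply $\M(uw)\approx_\Tol\M(vw)$ for all $w$. This is the same condition, because $uw\equiv vw$.

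\subsection{The Helly number}

A set $X\subseteq\Delta$ is a \emph{clique} if its elements are pairwise similar. It is \emph{centered} if some $\delta\in\Delta$, called a center, is similar to all its elements. We say that $\Tol$ has \emph{Helly number at most $h$} if a set is centered whenever all its subsets of size at most $h$ are.

\begin{Proposition}\label{prop:helly}
The following similarities have finite Helly number: $(\vd,t)$ for every $t\ge0$, every equivalence, and every similarity that depends only on the supports and the rankings of the two distributions.
\end{Proposition}
\begin{proof}
A set is centered when the neighborhoods $\{\delta'\mid\delta'\approx_\Tol\delta\}$ of its elements $\delta$ have a common point. For $(\vd,t)$ these are compact convex subsets of a space of dimension $d-1$, so Helly's theorem gives $h=d$. For an equivalence, $h=2$. In the last case there are finitely many distinct neighborhoods, and their number serves as $h$.
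\end{proof}

The last case covers the support difference rate, the word error rate and the rank-based discounted cumulative gain of~\cite{cmy}, at every threshold.

\section{Pruning}\label{sec:pruning}

The \emph{cuts} of a string $w$ are the integers $0,\dots,|w|$, which count symbols from its right end. For cuts $i<j$, write $w=xyz$ with $|z|=i$ and $|yz|=j$, and put $w^{ij}=xz$. Counting from the right ensures that
\begin{equation}\label{eq:commute}
(ub)^{ij}=u\,b^{ij}\qquad\text{whenever } j\le|b| .
\end{equation}
For $K\subseteq\Nat$, let $[K]^2$ be the set of pairs $i<j$ in $K$. Given a coloring of pairs, $K$ is \emph{monochromatic} if all pairs in $[K]^2$ have the same color.

\subsection{Prunable maps}

Let $\Omega$ be an arbitrary set, and let $P$ assign a subset $P(w)\subseteq\Omega$ to each string $w$. One may think of $P(w)$ as the set of predictions for which $w$ is allowed to stand.

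\begin{Definition}\label{def:prunable}
A set $K$ of at least two cuts of $w$ is \emph{safe for $w$} if
\[
P(w)\subseteq\bigcup_{(i,j)\in[K]^2}P(w^{ij}).
\]
It is \emph{$b$-safe} if it is safe for every string that ends in $b$, including $b$ itself.
\begin{enumerate}
\item For $k\ge1$, $P$ is \emph{$k$-prunable} if every set of $k+1$ cuts of any string is safe for that string.
\item $P$ is \emph{prunable} if, for every left-infinite sequence $\xi=\cdots\sigma_2\sigma_1$ over $\Sigma$ and every infinite $I\subseteq\Nat$, some finite $K\subseteq I$ is $b$-safe for some finite suffix $b$ of $\xi$.
\end{enumerate}
\end{Definition}

Every $k$-prunable map is prunable. Neither condition bounds the number of values of $P$. The deletion may depend arbitrarily on the whole string and on the element of $P(w)$ that is to be kept.

\begin{Example}\label{ex:congruence}
Suppose that $P$ is constant on the classes of a congruence with $k$ classes. Among $k+1$ cuts of $w$, two are preceded by congruent prefixes, and deleting between them gives $w^{ij}\equiv w$. Hence $P$ is $k$-prunable.
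\qedexample
\end{Example}

The next lemma confines attention to a window of bounded length.

\begin{Lemma}\label{lem:window}
Let $P$ be prunable and $h\ge1$. There is $R\ge1$ such that, for every $b\in\Sigma^R$ and every coloring of the pairs of cuts of $b$ with $h$ colors, some $b$-safe set is monochromatic.
\end{Lemma}
\begin{proof}
Call $(b,c)$ \emph{bad} if $c$ colors the pairs of cuts of $b$ with $h$ colors and no $b$-safe set is monochromatic. Let $b'$ be $b$ without its first symbol. Every $b'$-safe set is $b$-safe, so if $(b,c)$ is bad, then so is $b'$ with the restriction of $c$. Thus the bad pairs form a finitely branching tree.

If the lemma fails, this tree is infinite. K\"onig's lemma gives a left-infinite sequence $\xi$ and a coloring of $[\Nat]^2$ all of whose finite restrictions are bad. By the infinite Ramsey theorem there is an infinite monochromatic set $I$. By Definition~\ref{def:prunable}, some $K\subseteq I$ is $b$-safe for a suffix $b$ of $\xi$. The restriction to $b$ is then not bad, a contradiction.
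\end{proof}

\subsection{The congruence defined by a prunable map}

Fix a prunable $P$, an integer $h\ge1$, and $R$ as in Lemma~\ref{lem:window}. Let $\Suf$ be the set of strings of length less than $R$. We extrapolate $P$ from $\Suf$. For $w\in\Suf$, put $\hP(w)=P(w)$. If $|w|\ge R$ and $b$ is the suffix of $w$ of length $R$, put
\begin{equation}\label{eq:hP}
\hP(w)=\bigcap_{K\ b\text{-safe}}\ \ \bigcup_{(i,j)\in[K]^2}\hP(w^{ij}).
\end{equation}
Safety always refers to $P$. The intersection ranges over a finite family, which is nonempty by Lemma~\ref{lem:window}. The next three lemmas show that $\hP$ contains $P$, that it creates no new sets of $h$ elements, and that it is computed by a finite automaton.

\begin{Lemma}\label{lem:contains}
$P(w)\subseteq\hP(w)$ for all $w$.
\end{Lemma}
\begin{proof}
By induction on $|w|$. For $w\in\Suf$ the sets are equal. Otherwise, every $b$-safe set $K$ is safe for $w$, so
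\[
P(w)\subseteq\bigcup_{(i,j)\in[K]^2}P(w^{ij})\subseteq\bigcup_{(i,j)\in[K]^2}\hP(w^{ij}).
\]
Intersecting over $K$ gives the claim.
\end{proof}

\begin{Lemma}\label{lem:small}
For all $w$ and all $\omega_1,\dots,\omega_h\in\hP(w)$, there is $y\in\Suf$ with $\omega_1,\dots,\omega_h\in P(y)$.
\end{Lemma}
\begin{proof}
By induction on $|w|$.
\begin{description}
\item[Base case] For $w\in\Suf$, take $y=w$.
\item[Inductive step] It suffices to find $i<j\le R$ such that $\hP(w^{ij})$ contains all of $\omega_1,\dots,\omega_h$. Suppose there is no such pair, and color each $(i,j)$ with an index $\ell$ for which $\omega_\ell\notin\hP(w^{ij})$. By Lemma~\ref{lem:window}, some $b$-safe set $K$ is monochromatic, say with color $\ell$. The union corresponding to $K$ in~\eqref{eq:hP} omits $\omega_\ell$. This contradicts $\omega_\ell\in\hP(w)$.\qedhere
\end{description}
\end{proof}

Define the \emph{row} of a string $u$ by $\row(u)[y]=\hP(uy)$ for $y\in\Suf$. The following argument is the one that determinizes the reverse of an alternating automaton~\cite{cks}.

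\begin{Lemma}\label{lem:rows}
Equality of rows is a finite congruence.
\end{Lemma}
\begin{proof}
Every value of $\hP$ lies in the Boolean algebra generated by the finitely many sets $P(y)$, $y\in\Suf$. This algebra is finite, so there are finitely many rows.

It remains to show that $\row(u)$ and $\sigma$ determine $\row(u\sigma)$. Let $y\in\Suf$ and $b=\sigma y$. If $|b|<R$, then $\row(u\sigma)[y]=\row(u)[b]$. If $|b|=R$, every $b^{ij}$ is in $\Suf$, and~\eqref{eq:commute} and~\eqref{eq:hP} give
\[
\row(u\sigma)[y]=\hP(ub)=\bigcap_{K\ b\text{-safe}}\ \ \bigcup_{(i,j)\in[K]^2}\row(u)[b^{ij}].
\]
The family of $b$-safe sets does not depend on $u$.
\end{proof}

\begin{Theorem}[Cancellation theorem]\label{thm:core}
Let $P$ be prunable and $h\ge1$. There is a finite congruence with the following property. If $u_1,\dots,u_h$ are congruent and $\omega_\ell\in P(u_\ell)$ for each $\ell$, then $\omega_1,\dots,\omega_h\in P(y)$ for a single string $y$.
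\end{Theorem}
\begin{proof}
Take the congruence of Lemma~\ref{lem:rows}. The sets $\hP(u_\ell)=\row(u_\ell)[\lambda]$ coincide. By Lemma~\ref{lem:contains} this common set contains every $\omega_\ell$, and Lemma~\ref{lem:small} provides $y$.
\end{proof}

\section{$\Tol$-regularity and $\Tol$-recognizability}\label{sec:char}

\subsection{Characterization}

A \emph{cover} of a model $\M$ is a map $P$ from strings to subsets of $\Delta$ such that $\M(w)\in P(w)$ for all $w$.

\begin{Theorem}\label{thm:char}
Let $\M$ be any language model and $\Tol$ any similarity.
\begin{enumerate}
\item $\M$ is $\Tol$-regular if and only if it has a prunable cover whose values are cliques.
\item If $\Tol$ has finite Helly number, then $\M$ is $\Tol$-recognizable if and only if it has a prunable cover whose values are centered.
\end{enumerate}
Both statements remain true with ``$k$-prunable for some $k$'' in place of ``prunable''.
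\end{Theorem}
\begin{proof}
\begin{description}
\item[$\implies$] In the first case, take the congruence of Definition~\ref{def:regular}. In the second, let $u\equiv v$ when $u$ and $v$ reach the same state of the recognizing PDFA. Put $P(w)=\{\M(v)\mid v\equiv w\}$. This cover is $k$-prunable for some $k$, by Example~\ref{ex:congruence}. In the first case its values are cliques. In the second, $\pi(\tau^\ast(w))$ is a center of $P(w)$.
\item[$\impliedby$] In the first case, apply Theorem~\ref{thm:core} with $h=2$. If $u\equiv v$, then $\M(u)$ and $\M(v)$ belong to one clique $P(y)$, so they are similar.

In the second case, let $h\ge1$ bound the Helly number and apply Theorem~\ref{thm:core}. For a class $C$, any $h$ elements of $\M(C)$ belong to one centered set $P(y)$. Hence $\M(C)$ has a center $\pi(C)$. The classes, with these labels and the transitions induced by the congruence, form a PDFA that recognizes $\M$.\qedhere
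\end{description}
\end{proof}

The condition has a concrete reading as a game. Starting from a string $w$, one player, \emph{Cutter}, picks $k+1$ cuts of the current string. The other, \emph{Pruner}, deletes between two of them. They repeat this until fewer than $k$ symbols remain. Fix a strategy of Pruner for each $w$, and let $P(v)$ be the set of all $\M(w)$ such that $v$ occurs in some play from $w$. This is a $k$-prunable cover. If Pruner always keeps the current prediction similar to the initial one, then $\M(v)$ is a center of $P(v)$. For a similarity of finite Helly number, strategies that inspect the whole string can therefore be replaced by one automaton that reads it once.

\begin{Example}
The model used in~\cite{cmy} to separate the two notions takes two values, at variation distance $0.2$, and the threshold is $0.15$. The constant cover consisting of both values is $1$-prunable. Its value is centered, but it is not a clique.
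\qedexample
\end{Example}

\begin{Proposition}\label{prop:needhelly}
The hypothesis on the Helly number cannot be removed from Theorem~\ref{thm:char}.
\end{Proposition}
\begin{proof}
Let $\Sigma=\{a\}$ and $\M(a^n)=\delta_n$, with the $\delta_n$ pairwise distinct. List as $A_1,A_2,\dots$ all PDFA whose labels are among the $\delta_n$. Choose $n_1<n_2<\cdots$ so that $\M_{A_i}(a^{n_i})=\delta_{m_i}$ with $m_i<n_i$. Declare all the $\delta_n$ similar to each other, except for the pairs $\{\delta_{n_i},\delta_{m_i}\}$. Any other distribution is similar only to itself. A recognizing PDFA would be some $A_i$, and $A_i$ fails on $a^{n_i}$. So $\M$ is not recognizable.

The cover $P(a^m)=\{\delta_n\mid n\ge m,\ \delta_n\approx_\Tol\delta_m\}$ has centered values. Three cuts offer deletions of at least two different lengths, and each $\delta_n$ is dissimilar to at most one $\delta_{m'}$ with $m'<n$. Hence $P$ is $2$-prunable.
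\end{proof}

\subsection{One-sided pruning}

Since probabilities sum to one, it is enough to preserve one inequality for one symbol at a time. Call $f:\Words\to\mathbb{R}$ \emph{$k$-monotone} if among any $k+1$ cuts of any $w$ there are $i<j$ with $f(w^{ij})\ge f(w)$.

\begin{Corollary}\label{cor:onesided}
Suppose that for each $\sigma\in\SymbT$ there is a $k$-monotone $f_\sigma$ with $|\M(w)(\sigma)-f_\sigma(w)|\le\varepsilon$ for all $w$. Then $\M$ is $(\vd,2d\varepsilon)$-regular. In particular, $\M$ equals the model of a PDFA if and only if, for some $k$, all the functions $w\mapsto\M(w)(\sigma)$ are $k$-monotone.
\end{Corollary}
\begin{proof}
The map $P(w)=\{(\sigma,x)\mid x\le f_\sigma(w)\}$ is $k$-prunable. Apply Theorem~\ref{thm:core} with $h=d$. Let $u\equiv v$ and $\sigma\in\SymbT$. There is $y$ with $f_\sigma(y)\ge f_\sigma(u)$ and $f_{\sigma'}(y)\ge f_{\sigma'}(v)$ for all $\sigma'\ne\sigma$. Summing these inequalities,
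\[
1+d\varepsilon\ \ge\ \sum_{\sigma'\in\SymbT}f_{\sigma'}(y)\ \ge\ \M(u)(\sigma)+1-\M(v)(\sigma)-d\varepsilon .
\]
Exchanging $u$ and $v$ gives $\vd(\M(u),\M(v))\le2d\varepsilon$. The last claim follows from the case $\varepsilon=0$ and the deletion in Example~\ref{ex:congruence}.
\end{proof}

Thus, if a model is not a PDFA, then for every $k$ there are a string, $k$ consecutive blocks in it, and a next symbol whose probability strictly drops when any run of these blocks is removed.

\subsection{Formal languages}

Call a language $L$ \emph{prunable} if the map that sends its members to a fixed singleton, and all other strings to $\emptyset$, is prunable. Nothing is required of the strings outside $L$.

\begin{Corollary}\label{cor:separation}
Two languages are separated by a regular language if and only if they are contained in disjoint prunable languages.
\end{Corollary}
\begin{proof}
A regular separator and its complement are prunable by Example~\ref{ex:congruence}. Conversely, let $L_0$ and $L_1$ be disjoint and prunable. The map $P(w)=\{i\mid w\in L_i\}$ is prunable: take the union of the two sets $K$ and the longer of the two suffixes $b$. No $P(y)$ has two elements. By Theorem~\ref{thm:core} with $h=2$, some finite congruence has no class that meets both languages. The union of the classes that meet $L_0$ is a regular separator.
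\end{proof}

For a language and its complement, this gives the block cancellation theorem of~\cite{epr}. The absence of a uniform $k$ yields a second known result.

A \emph{well-structured transition system} is a set of configurations with a well-quasi-order $\le$, transitions labeled by $\Sigma$, a set of initial configurations and an upward closed set of final ones. It is required that $c'\ge c\xrightarrow{\sigma}e$ imply $c'\xrightarrow{\sigma}e'$ for some $e'\ge e$. Its language consists of the labels of the paths from an initial to a final configuration. Disjoint languages of such systems are separated by a regular language. This was proved under a finite branching assumption by Czerwi\'nski et al.~\cite{clmmks}, and in general by Keskin and Meyer~\cite{km}. The general case follows from Corollary~\ref{cor:separation} and the next proposition.

\begin{Proposition}
The language $L$ of a well-structured transition system is prunable.
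\end{Proposition}
\begin{proof}
Every upward closed set is the upward closure of a finite basis. Fix a basis $B$ of the final configurations. For each $e$ and $\sigma$, fix a basis $B(e,\sigma)$ of the upward closed set of configurations that have a $\sigma$-successor above $e$.

Let $\xi=\cdots\sigma_2\sigma_1$ and let $I$ be infinite. The sequences $m_0,m_1,\dots$ with $m_0\in B$ and $m_i\in B(m_{i-1},\sigma_i)$ form a finitely branching tree. By induction on $i$, every configuration above $m_i$ accepts $\sigma_i\cdots\sigma_1$. Each infinite branch has $m_i\le m_j$ for some $i<j$ in $I$. By K\"onig's lemma, for large enough $n$ every sequence $m_0,\dots,m_n$ has such a pair in $K=I\cap\{0,\dots,n\}$.

Let $w\in L$ end in $\sigma_n\cdots\sigma_1$, and let an accepting path visit $c_i$ at cut $i$. Choose successively $m_0,\dots,m_n$ in the tree with $m_i\le c_i$. For some $(i,j)\in[K]^2$ we have $m_i\le m_j\le c_j$. Hence $c_j$ accepts $\sigma_i\cdots\sigma_1$, and $w^{ij}\in L$.
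\end{proof}

\section{Learning by pruning}\label{sec:learning}

For variation distance, the automaton can be built without knowing a cover, a strategy or a threshold. The learner only uses \emph{membership queries} $\MQ(u)=\M(u)$. Fix $\M$ and $k\ge1$.

\subsection{The value of the game}

For a string $v$ and $\delta\in\Delta$, define
\begin{equation}\label{eq:rho}
\rho_k(v,\delta)=\max\Big\{\vd(\M(v),\delta),\ \max_K\min_{(i,j)\in[K]^2}\rho_k(v^{ij},\delta)\Big\},
\end{equation}
where $K$ ranges over the sets of $k+1$ cuts of $v$. The second term is omitted if there are none. This is the least distance from $\delta$ within which Pruner can keep all predictions in a play from $v$. Put $\rho_k(\M)=\sup_w\rho_k(w,\M(w))$.

\begin{Lemma}\label{lem:rho}
If a congruence with at most $k$ classes witnesses that $\M$ is $(\vd,t)$-regular, then $\rho_k(\M)\le t$. In particular, $\rho_k(\M)\le2\|\M-\M_B\|$ for every PDFA $B$ with at most $k$ states.
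\end{Lemma}
\begin{proof}
Using the deletion of Example~\ref{ex:congruence}, induction on $|v|$ gives $\rho_k(v,\M(w))\le t$ for all $v\equiv w$. For the second claim, two strings that reach the same state of $B$ have predictions at distance at most $2\|\M-\M_B\|$.
\end{proof}

\subsection{Algorithm}

Let $R=(2d)^{2dk}$. By the standard bound on Ramsey numbers~\cite{gg}, every coloring of the pairs in $\{0,\dots,R\}$ with $2d$ colors has a monochromatic set of size $k+1$. As before, $\Suf$ is the set of strings of length less than $R$.

Given distributions $\delta_{ij}$ for $0\le i<j\le R$, and $\sigma\in\SymbT$, put
\[
\alpha_\sigma=\min_K\max_{(i,j)\in[K]^2}\delta_{ij}(\sigma),
\qquad
\beta_\sigma=\max_K\min_{(i,j)\in[K]^2}\delta_{ij}(\sigma),
\]
where $K$ ranges over the subsets of $\{0,\dots,R\}$ of size $k+1$.

\begin{Lemma}\label{lem:vote}
Some pair $(i,j)$ satisfies $\alpha_\sigma\le\delta_{ij}(\sigma)\le\beta_\sigma$ for all $\sigma\in\SymbT$.
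\end{Lemma}
\begin{proof}
Otherwise, color each pair with one of the $2d$ inequalities that it violates, and take a monochromatic $K$ of size $k+1$. For some $\sigma$, either the maximum of $\delta_{ij}(\sigma)$ over $[K]^2$ is below $\alpha_\sigma$, or its minimum is above $\beta_\sigma$. Both contradict the definitions.
\end{proof}

Let $\Vote\big((\delta_{ij})_{i<j\le R}\big)$ be $\delta_{ij}$ for the lexicographically first such pair. Algorithm~\ref{alg:learner} uses it in place of~\eqref{eq:hP}. Its states are rows with columns $\Suf$, as in an observation table, but only the first row is obtained by queries.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{An alphabet $\Sigma$, membership queries to $\M$, an integer $k\ge1$}
\Output{A PDFA $A_k$}
$q_{\mathrm{in}}[y]\gets\MQ(y)$ for all $y\in\Suf$\;
$Q\gets\{q_{\mathrm{in}}\}$\;
\While{$\tau(q,\sigma)$ is undefined for some $q\in Q$ and $\sigma\in\Sigma$}{
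  \ForEach{$y\in\Suf$}{
    \eIf{$|\sigma y|<R$}{
      $q'[y]\gets q[\sigma y]$\;
    }{
      $q'[y]\gets\Vote\big((q[(\sigma y)^{ij}])_{i<j\le R}\big)$\;
    }
  }
  $Q\gets Q\cup\{q'\}$ and $\tau(q,\sigma)\gets q'$\;
}
\Return{$(Q,q_{\mathrm{in}},\pi,\tau)$ with $\pi(q)=q[\lambda]$}\;
\caption{Learning by pruning}\label{alg:learner}
\end{algorithm}

\subsection{Correctness and termination}

Define $\hM(w)=\M(w)$ for $w\in\Suf$, and $\hM(w)=\Vote\big((\hM(w^{ij}))_{i<j\le R}\big)$ for $|w|\ge R$.

\begin{Lemma}\label{lem:error}
For all $w$ and all $\delta\in\Delta$, $\vd(\hM(w),\delta)\le\rho_k(w,\delta)$.
\end{Lemma}
\begin{proof}
By induction on $|w|$.
\begin{description}
\item[Base case] For $w\in\Suf$, use the first term of~\eqref{eq:rho}.
\item[Inductive step] Put $r=\rho_k(w,\delta)$ and $\delta_{ij}=\hM(w^{ij})$. By~\eqref{eq:rho} and the induction hypothesis, each $K\subseteq\{0,\dots,R\}$ of size $k+1$ contains a pair with $\vd(\delta_{ij},\delta)\le r$. Hence, for every $\sigma$,
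\[
\delta(\sigma)-r\le\alpha_\sigma\le\hM(w)(\sigma)\le\beta_\sigma\le\delta(\sigma)+r .\qedhere
\]
\end{description}
\end{proof}

\begin{Theorem}\label{thm:learner}
For every language model $\M$ and $k\ge1$, Algorithm~\ref{alg:learner} makes $N=\#\Suf$ membership queries and returns a PDFA $A_k$ with at most $N^N$ states. For every string $w$,
\[
\vd(\M_{A_k}(w),\M(w))\le\rho_k(w,\M(w)).
\]
Consequently, $\|\M-\M_{A_k}\|\le\rho_k(\M)\le2\|\M-\M_B\|$ for every PDFA $B$ with at most $k$ states.
\end{Theorem}
\begin{proof}
$\Vote$ returns one of its arguments, so every state is a function from $\Suf$ to $\M(\Suf)$. This gives termination and the bound on the states. By~\eqref{eq:commute} and induction on $|u|$, we have $\tau^\ast(u)[y]=\hM(uy)$ for all $y\in\Suf$. Thus $\M_{A_k}=\hM$. The inequalities follow from Lemmas~\ref{lem:error} and~\ref{lem:rho}.
\end{proof}

By Lemma~\ref{lem:rho}, a $(\vd,t)$-regular model is learned at the same threshold $t$ once $k$ reaches the number of classes. Letting $k$ grow in Theorem~\ref{thm:learner} also gives the following.

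\begin{Corollary}\label{cor:limit}
Let $e$ be the infimum of $\|\M-\M_B\|$ over all PDFA $B$. Then $e\le\inf_k\rho_k(\M)\le2e$. If $e=0$, then $\M_{A_k}$ converges uniformly to $\M$.
\end{Corollary}

\subsection{Lower bounds}

\begin{Proposition}
No deterministic learner that always stops and uses only membership queries can replace the factor $2$ in Theorem~\ref{thm:learner} by a smaller one, even for $k=1$.
\end{Proposition}
\begin{proof}
Run the learner on the constant model $\delta^{1/2}$, and take a string $w$ that it does not query. Changing the value at $w$ to $\delta^0$ or to $\delta^1$ gives two models on which it has the same output. By~\eqref{eq:deltax}, each is within $1/8$ of a constant model. The output is at distance at least $1/4$ from one of them.
\end{proof}

For a fixed alphabet, Algorithm~\ref{alg:learner} uses $2^{2^{O(k)}}$ queries and $2^{2^{2^{O(k)}}}$ states. We now show that, when $k$ is the parameter of the game, neither tower can be shortened. We also allow \emph{equivalence queries} at a threshold $t$, which return a string on which a proposed PDFA has error greater than $t$, if there is one. The construction relies on a random coloring, in the manner of Erd\H{o}s~\cite{erdos}.

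\begin{Lemma}\label{lem:coloring}
Let $p$ be a sufficiently large odd integer and $m=\lceil3\log_2p\rceil$. There is $\chi:\mathbb{Z}_p\to\{0,1\}$ with the following property. For every $r\in\mathbb{Z}_p$ and every set $K$ of $2m^3$ natural numbers that are distinct modulo $p$, $\chi$ takes both values on the nonzero residues of the form $r-(j-i)$ with $(i,j)\in[K]^2$.
\end{Lemma}
\begin{proof}
Call a set of residues \emph{Sidon} if the differences of ordered pairs of distinct elements are all distinct. A Sidon set of size $s$ can be extended by any $x$ that satisfies no equation $x=x_1+x_2-x_3$ or $2x=x_1+x_2$ with $x_1,x_2,x_3$ in the set. Since $p$ is odd, this excludes at most $s^3+s^2$ residues. So $K$ contains $m$ elements whose residues form a Sidon set.

Choose $\chi$ uniformly at random. There are at most $p^{m+1}$ choices of $r$ and of an ordered Sidon set $x_1,\dots,x_m$. For each of them, the residues $r-(x_b-x_a)$ with $a<b$ are distinct, and at most one is zero. The probability that $\chi$ is constant on the others is at most $2^{2-m(m-1)/2}$. For large $p$ we have $p^{m+1}2^{2-m(m-1)/2}<1$, so a suitable $\chi$ exists.
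\end{proof}

\begin{Theorem}\label{thm:lower}
Let $\Sigma=\{0,1\}$ and $0\le t<1/4$. For every sufficiently large $k$ there is $p=2^{\Omega(k^{1/3})}$ such that:
\begin{enumerate}
\item some model with $\rho_k(\M)=0$ is not within $t$ of any PDFA with fewer than $2^{2^p}$ states;
\item every deterministic learner that finds a PDFA within $t$ of each model with $\rho_k(\M)=0$ makes at least $2^p$ membership and equivalence queries in the worst case.
\end{enumerate}
\end{Theorem}
\begin{proof}
Take the largest odd $p$ with $8m^3\le k$, where $m$ and $\chi$ are as in Lemma~\ref{lem:coloring}. We use models $\M(w)=\delta^{f(w)}$, where $f(w)=\chi(|w|\bmod p)$ if $p$ does not divide $|w|$. Otherwise $w$ is a sequence of blocks of length $p$. We put $f(\lambda)=0$ and use one of two rules for the remaining strings:
\begin{itemize}
\item[(a)] $f(w)=1$ if the last block also occurs as an earlier block, and $f(w)=0$ if not;
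\item[(b)] $f(w)=1$ if the last block belongs to a fixed set $Z\subseteq\Sigma^p$, and $f(w)=0$ if not.
\end{itemize}

To prove $\rho_k(\M)=0$, we show that any $k+1$ cuts of $w$ allow a deletion that preserves $f$. If the cuts have at least $2m^3$ residues modulo $p$, this follows from Lemma~\ref{lem:coloring} with $r=|w|\bmod p$. Otherwise five cuts have the same residue, and they give $w=xy_1y_2y_3y_4z$ with each $|y_i|$ a positive multiple of $p$. Deleting $y_1$, $y_2$ or $y_3$ preserves the length modulo $p$ and the last $p$ symbols. This settles every case except rule~(a) with $p$ dividing $|w|$.

In that case, deleting $y_i$ keeps every block disjoint from $y_i$. It creates at most one new block, made of the head of the block cut at the left end of $y_i$ and the tail of the block cut at its right end. If $f(w)=1$, an earlier copy of the last block meets at most two of $y_1,y_2,y_3$, and we delete the third. If $f(w)=0$, the deletions of $y_1$ and of $y_2$ cannot both create a copy of the last block. Indeed, the block cut between $y_1$ and $y_2$ supplies the tail in the first case and the head in the second, so it would already be a copy.

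For the first claim, use rule~(a). For $Z\subseteq\Sigma^p$, let $u_Z$ be a concatenation of the elements of $Z$. For $b\in\Sigma^p$, we have $f(u_Zb)=1$ exactly when $b\in Z$. Since $\vd(\delta^0,\delta^1)=1/2>2t$, the $2^{2^p}$ strings $u_Z$ must reach distinct states.

For the second claim, use rule~(b), and decide $Z$ during the run. A membership query requires deciding at most one block. An equivalence query is answered with an undecided block, which is decided so that the hypothesis errs on it by at least $1/4$. As long as a block is undecided, any output can be made wrong in the same way.
\end{proof}

\section{Tolerances of finite index}\label{sec:index}

It is natural to ask whether a criterion of Myhill--Nerode type could replace Theorem~\ref{thm:char}. A \emph{two-sided tolerance} is a reflexive and symmetric relation $\sim$ on $\Words$ such that $u\sim v$ and $u'\sim v'$ imply $uu'\sim vv'$. It is a tolerance of the monoid $\Words$ in the sense of~\cite{cnz}. It has \emph{finite index} if $\Words$ can be partitioned into finitely many sets of pairwise related strings. It \emph{respects $\M$ at threshold $t$} if $u\sim v$ implies $\vd(\M(u),\M(v))\le t$.

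If such a relation exists, then the tolerance of~\cite{cmy} contains it, and so has a finite clique partition. The requirement is much stronger than that, since any number of disjoint factors can be replaced at a total cost of $t$. A transitive relation of this kind would witness $(\vd,t)$-regularity. We show that without transitivity, even having one for every $t>0$ does not give a PDFA. The idea is to accumulate many small effects that are nested inside each other, so that disjoint replacements cannot remove them all.

\subsection{Stable functions}

A \emph{mixed string} over a finite set $E$ of \emph{events} is a finite sequence of events and of numbers in $[0,1]$. Its $n$ events split it into $n+1$ \emph{gaps}, which may be empty. The \emph{height} of a gap is its largest number, or $0$ if it is empty. Let $\hi(s)$ and $\lo(s)$ be the largest and the smallest height of a gap of $s$.

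Let $c$ color the mixed strings with finitely many colors. Two mixed strings are \emph{$(c,\eta)$-matched} if they can be written as $u_1\cdots u_n$ and $v_1\cdots v_n$ so that, for each $i$, either $c(u_i)=c(v_i)$, or $u_i$ and $v_i$ are single numbers with $|u_i-v_i|\le\eta$.

\begin{Definition}
For $t>0$, a function $G$ from mixed strings to $[0,1]$ is \emph{$t$-stable} if there is a finite coloring $c$ such that, for all $\eta\ge t$ and all $(c,\eta)$-matched $s$ and $s'$, we have $|G(s)-G(s')|\le\eta$.
\end{Definition}

We need two operations.
\begin{description}
\item[Nesting] Let $G$ and $H$ be functions of mixed strings over disjoint sets $E$ and $E'$. A mixed string over $E\cup E'$ can be written uniquely as $s=s_0e_1s_1\cdots e_rs_r$, with $e_i\in E'$ and each $s_i$ over $E$. Put
\[
H[G](s)=H\big(G(s_0)\,e_1\,G(s_1)\cdots e_r\,G(s_r)\big).
\]
\item[Decoding] For $s$ over $\{a,b\}$, we define $D(s)$ over $\{a,b,\bar a,\bar b\}$. Keep all numbers, and group the events into consecutive pairs from the left. Erase the first event of each pair, as well as an unpaired last event. Put a bar on the second event of a pair exactly when the first was $b$.
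\end{description}

\begin{Lemma}\label{lem:closure}
\begin{enumerate}
\item If $G$ and $H$ are $t$-stable, then so are $\max(G,H)$, $\min(G,H)$ and $\min(1,G+x)$ for $x\ge0$. So is any function that selects among $t$-stable functions according to whether there are zero, one or more events.
\item If $G$ and $H$ are $t$-stable over disjoint sets of events, then $H[G]$ is $t$-stable.
\item If $G$ is $t$-stable over $\{a,b,\bar a,\bar b\}$, then $G\circ D$ is $t$-stable.
\item The functions $\hi$ and $\lo$ are $t$-stable.
\end{enumerate}
\end{Lemma}
\begin{proof}
\begin{enumerate}
\item Take the product of the colorings, and also record the number of events, truncated at two.
\item Let $c$ and $c'$ be the colorings for $G$ and $H$. A piece $u$ with no event of $E'$ receives the color $c(u)$. Otherwise write $u=xyz$, where $y$ runs from the first to the last event of $E'$. Let $\tilde y$ be obtained from $y$ by replacing each segment between consecutive events of $E'$ by its value under $G$. Give $u$ the color $(c(x),c'(\tilde y),c(z))$.

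Consider two strings matched for this coloring and $\eta\ge t$. Their parts $y$ correspond one to one. The segments before, between and after these parts are $(c,\eta)$-matched, so their values under $G$ differ by at most $\eta$. The two arguments of $H$ consist of these values alternating with the strings $\tilde y$. Hence they are $(c',\eta)$-matched.
\item The map $D$ is computed from left to right with three states, which record the pending first event, if any. Color a piece by listing, for each starting state, the final state and the color of the output. Numbers are copied and do not change the state. So matched strings have matched images.
\item The function that returns the largest number of a mixed string, or $0$ if there is none, is $t$-stable: color a piece by the integer part of its value divided by $t$. The same holds for the smallest number, with default $1$. The first function is $\hi$. Nesting it, over the empty set of events, inside the second gives $\lo$.\qedhere
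\end{enumerate}
\end{proof}

Call $G$ \emph{nonexpansive} if $|G(s)-G(s')|\le\eta$ whenever $s$ and $s'$ have the same sequence of events and corresponding heights differ by at most $\eta$. The next lemma allows an arbitrary dependence on the sequence of events, provided that it can only raise the value slightly above the lowest gap.

\begin{Lemma}\label{lem:anchor}
If $G$ is nonexpansive and $\hi\le G\le\max(\hi,\lo+t/2)$, then $G$ is $t$-stable.
\end{Lemma}
\begin{proof}
Round heights down to multiples of $t/2$. Color a piece with at most one event by that event, if any, and the rounded heights of its gaps. Color a piece $u$ with at least two events by this fact and the rounded value of $\hi(u)$. Let $s=u_1\cdots u_n$ and $s'=v_1\cdots v_n$ be matched, with $\eta\ge t$.

If no piece has two events, then $s$ and $s'$ have the same sequence of events, and corresponding heights differ by at most $\eta$. Nonexpansiveness applies.

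Otherwise some $v_i$ contains an entire gap of $s'$. Then
\[
\lo(s')\le\hi(v_i)\le\hi(u_i)+t/2\le\hi(s)+t/2 .
\]
Also $\hi(s')\le\hi(s)+\eta$. Therefore $G(s')\le\hi(s)+\eta\le G(s)+\eta$. The reverse inequality follows by symmetry.
\end{proof}

\subsection{A model far from every PDFA}

Fix $X\subseteq\Nat$. For $j\ge0$, put $U_j=\max(\hi,\min(1,\lo+2^{-j}))$. Define $G_j$ on mixed strings over $\{a,b\}$ by
\begin{equation}\label{eq:G}
G_j(s)=
\begin{cases}
\hi(s)&\text{if $s$ has no event, or has one event and $j\notin X$,}\\
U_j(s)&\text{if $s$ has one event and $j\in X$,}\\
\min\big\{U_j(s),\ \bar G_{j+1}[G_{j+1}](D(s))\big\}&\text{if $s$ has at least two events.}
\end{cases}
\end{equation}
Here $\bar G_{j+1}$ is $G_{j+1}$ with the events renamed $\bar a,\bar b$. The recursion is well founded, because $D$ at least halves the number of events.

\begin{Lemma}\label{lem:stable}
$G_0$ is $t$-stable for every $t>0$.
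\end{Lemma}
\begin{proof}
Decoding merges gaps in a way that depends only on the sequence of events, and the height of a merged gap is a maximum of heights. So induction on the number of events in~\eqref{eq:G} shows that every $G_j$ is nonexpansive and satisfies $\hi\le G_j\le U_j$.

Choose $J$ with $2^{-J}\le t/2$. By Lemma~\ref{lem:anchor}, $G_J$ is $t$-stable. By Lemma~\ref{lem:closure} and~\eqref{eq:G}, if $G_{j+1}$ is $t$-stable then so is $G_j$. After $J$ steps we reach $G_0$.
\end{proof}

Define strings $z_n\in\{a,b\}^\ast$ as follows. Let $z_0=a$. If $z_n=e_1\cdots e_r$, let $z_{n+1}$ be the string of even length with
\[
D(z_{n+1})=z_n\,\bar e_1\,z_n\cdots\bar e_r\,z_n .
\]

\begin{Lemma}\label{lem:seeds}
$G_0(z_n)=1$ if $n\in X$, and $G_0(z_n)=0$ otherwise.
\end{Lemma}
\begin{proof}
Let $\mathbf 1_X$ be the indicator of $X$. We prove a stronger claim by induction on $n$. If $s$ has sequence of events $z_n$, all its gaps have height $y$, and $y+2^{-j}\le1$, then
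\[
G_j(s)=y+2^{-j}\,\mathbf 1_X(j+n).
\]
\begin{description}
\item[Base case] For $n=0$, this is given by the first two lines of~\eqref{eq:G}.
\item[Inductive step] Let $s$ have sequence of events $z_{n+1}$, and put $\gamma=\mathbf 1_X(j+n+1)$. All gaps of $D(s)$ have height $y$, and each segment delimited by its barred events has sequence of events $z_n$. So $G_{j+1}$ gives each segment the value $y'=y+2^{-j-1}\gamma$. The argument of $\bar G_{j+1}$ then has the barred copy of $z_n$ as its sequence of events, and all its heights equal $y'$. Since $y'+2^{-j-1}\le1$, its value is $y+2^{-j}\gamma$. This is at most $U_j(s)=y+2^{-j}$, so it equals $G_j(s)$.
\end{description}
The lemma is the case $j=0$ and $y=0$.
\end{proof}

\begin{Theorem}\label{thm:index}
There is a language model $\M$ over $\{a,b\}$ such that:
\begin{enumerate}
\item for every $t>0$, some two-sided tolerance of finite index respects $\M$ at threshold $t$;
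\item $\M$ is not $(\vd,t)$-recognizable for any $t<1/4$.
\end{enumerate}
\end{Theorem}
\begin{proof}
For $X\subseteq\Nat$, put $\M_X(w)=\delta^{G_0(w)}$. Given $t>0$, take the coloring $c$ provided by Lemma~\ref{lem:stable}. Let $u\sim v$ when $u=u_1\cdots u_n$ and $v=v_1\cdots v_n$ with $c(u_i)=c(v_i)$ for all $i$. This is a two-sided tolerance. It has finite index, since strings of the same color are related. By stability and~\eqref{eq:deltax}, it respects $\M_X$ at threshold $t$. So the first claim holds for every $X$.

Suppose $\|\M_X-\M_A\|<1/4$ for a PDFA $A$. The language $L=\{w\mid\M_A(w)(\$)>1/2\}$ is regular, and Lemma~\ref{lem:seeds} gives $X=\{n\mid z_n\in L\}$. There are only countably many regular languages. Hence the second claim holds for all but countably many $X$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Finite index and block cancellation both characterize regular languages, but they behave differently once transitivity is lost. Finite index no longer implies that a nearby automaton exists, even for two-sided tolerances at all positive thresholds. Cancellation still characterizes regularity for every similarity, and recognizability for similarities of finite Helly number. For variation distance, it also supplies canonical approximations that a learner can compute from membership queries.

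These results concern existence and termination, and Theorem~\ref{thm:lower} shows that cancellation alone cannot make learning efficient. Two questions remain: the gap between $k^{1/3}$ and $k$ at the top of the towers, and which classes of neural models admit pruning strategies structured enough to avoid the cost of Ramsey's theorem.

\end{document}
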